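# Topological Limits on Network Disconnection for Safe Formation Control in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the smallest fraction of time that agents must spend on a communication network to guarantee a nonconvex safety constraint. We consider single-integrator agents that measure a common moving environment with a small error $\varepsilon$, do not sense one another, and cannot be reached while disconnected. The safe set is a thin neighborhood of a compact smooth bundle of formations with connected fibers, in which each agent's position is determined by the environment and the other agents. Let $k$ be the largest dimension of a skeleton of the environment manifold, or of a finite cover, on which a formation can be selected continuously. We give an event-triggered protocol with shared randomness that is safe in every execution and is connected for a fraction $O(\varepsilon^k)$ of the time. If selection fails on a $(k+1)$-sphere, we prove that every safe protocol needs a fraction $\Omega(\varepsilon^k)$, whatever its memory or randomness. For every environment manifold with finite fundamental group, we prove that permanent disconnection is possible exactly when a continuous selection exists on the universal cover. Finally, we construct a system whose optimal fraction has order $\varepsilon$, while the best time-triggered and the best deterministic protocols need order $1/\log(1/\varepsilon)$.

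**Index Terms**—Multi-agent systems, safety, event-triggered control, fundamental limits, obstruction theory.

## I. Introduction

Teams of robots, vehicles, and spacecraft often have safety constraints that involve several agents at once. A network helps them meet these constraints, but an open connection uses energy and exposes an agent to attack even when no message is sent.

Griffioen et al. [1] therefore proposed event-triggered protocols in which agents leave the network entirely. Wei, Cheng, Clark, and Sinopoli [2], [3] added safety guarantees. They allow any polynomial safety constraint, certify an invariant subset under a given linear controller, and reconnect before an estimation-error bound becomes too large. These results are sufficient conditions. They do not say whether a constraint requires a network, how much connection time it requires, or how much triggering can save over a schedule.

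For linear stabilization, the first question has a classical algebraic answer [4], [5]. Nonconvex constraints create a different need for communication. Suppose two spacecraft must keep their baseline perpendicular to a moving target direction, which both measure accurately. There is a circle of valid baselines, and they must choose nearly the same one. By the hairy ball theorem, no continuous function of the target direction makes this choice. They can use memory instead, but then their measurement errors may accumulate. We show that no protocol avoids this difficulty, and we determine the order of its cost.

Topological obstructions to continuous selection are well known in inverse kinematics [6], [7] and parametrized motion planning [8]. Those works concern a single planner, which can track a moving parameter by lifting its path. Topology also governs fault-tolerant distributed computing [9], including approximate agreement on simplicial complexes [10], where the difficulty comes from process failures. We are not aware of earlier work that derives the connection time needed for safety from a topological obstruction.

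For the formation constraints of Section III and small sensing error $\varepsilon$, this paper contributes the following results.

- We construct a non-Zeno protocol with shared randomness and bounded inputs. It is always safe and has connected fraction $O(\varepsilon^k)$, where $k$ is a homotopy invariant of the constraint (Theorem 1).
- We prove a matching lower bound for all protocols when the first obstruction occurs on a sphere (Theorem 2). This settles the optimal order whenever the environment moves on $S^m$ or $\mathbb{RP}^m$ with $m\ge2$, which includes $SO(3)$.
- For every environment manifold with finite fundamental group, we characterize when the agents can stay disconnected forever. When they cannot, the connected fraction is at least a power of $\varepsilon$ (Theorem 3).
- We give a system on which randomized event triggering lengthens the mean time between connections exponentially, relative to every time-triggered or deterministic protocol (Theorem 4).

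Unlike [1]–[3], we optimize over the controller as well as the connection rule. We use simpler agent dynamics, and Section VI shows that the effect also occurs in the linear model with a polynomial safe set used in [3].

Several tools are borrowed. The protocol uses random shifts before rounding [11], deformation onto a cubical skeleton [12], and online lifting to a covering space [13]. The lower bounds use McShane's extension formula [14], Yao's averaging principle [15], and the gradient bound behind Austin's study of $\ell_\infty$-Lipschitz functions [16]. Theorem 4 uses exponential distortion by monodromy, a known mechanism in quantitative topology [17].

Sections II and III give the model and the problem. Section IV develops the protocol, and Section V proves the lower bounds. Section VI treats the pointing example, and Section VII concludes.

## II. Model and Preliminaries

### A. Notation

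For vectors, $|\cdot|$ is the maximum norm. Distances and Lipschitz constants refer to this norm unless stated otherwise. For paths, $\alpha\beta$ is concatenation, $\bar\alpha$ is reversal, and $d_\infty$ is the uniform distance.

Positive constants $c$ and $C$ may depend on the problem data, but not on $\varepsilon$. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\varepsilon>0$. Standard facts from homotopy theory can be found in [18].

### B. System Model

Let $\Theta\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary. The environment is an arbitrary $1$-Lipschitz path $\theta(t)\in\Theta$ with known initial value $o$. Agent $i\in\{1,\dots,N\}$ obeys

$$
\dot x_i=u_i,\qquad y_i=\theta+v_i,\qquad |v_i(t)|\le\varepsilon, \tag{1}
$$

where $x_i\in\mathbb R^{n_i}$. It knows $x_i$ and $y_i$ and does not sense the other agents. We write $x=(x_1,\dots,x_N)\in\mathbb R^n$.

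### C. Communication Model

As in [3], the agents are the vertices of a connected graph, and each agent is in connected or disconnected mode. Agents joined by a path of connected agents can exchange any data instantly. Every stay in connected mode lasts at least a fixed time $\tau>0$.

The agents share a clock and a random seed. A *protocol* chooses $x(0)$. It then chooses each agent's input, mode, and messages causally from that agent's information. We require only that executions are well defined and measurable, with $x$ continuous. Memory, computation, and input size are unrestricted.

A disconnected agent receives nothing. Precisely, the model has the following property.

**Locality.** Suppose two executions have the same seed and agree up to time $t_0$. If agent $i$ is disconnected on $[t_0,t_1]$ in the first, and has the same measurements on $[t_0,t_1]$ in both, then its mode and state on $[t_0,t_1]$ are the same in both.

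A protocol is *deterministic* if it ignores the seed. It is *time-triggered* if the modes depend only on time and the seed. The certificates in [3] depend only on time and topology, so their connection times make no use of the measurements.

### D. Formation Bundles

The desired formations form a compact smooth submanifold $E\subset\Theta\times\mathbb R^n$ without boundary. We assume that the projection $p:E\to\Theta$ is a surjective submersion and that its fibers

$$E_\theta=\{x:(\theta,x)\in E\}$$

are connected. By Ehresmann's theorem, $p$ is a fiber bundle.

A map $f:P\to\Theta$ *lifts* if $f=p\circ\tilde f$ for a continuous $\tilde f:P\to E$. By the homotopy lifting property, this depends only on the homotopy class of $f$. We say that $E$ has a *section over a covering* $\Theta'\to\Theta$ if the covering map lifts.

Let $E^\delta$ be the set of points of $\Theta\times\mathbb R^n$ within distance $\delta$ of $E$. The tubular neighborhood theorem, applied fiberwise, gives $\kappa>0$ and a Lipschitz map

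$$
R:E^{7\kappa}\to\mathbb R^n,\qquad R(\theta,x)\in E_\theta,\qquad R(\theta,x)=x\ \text{ on }E. \tag{2}
$$

We also fix a Lipschitz retraction $\varrho$ from a neighborhood of $\Theta$ onto $\Theta$.

## III. Problem Formulation

### A. Problem Setup

We assume that $E$ is *interlocked*: two points of the same fiber cannot differ in the state of exactly one agent. Carrying a rigid load with redundant supports and holding a symmetric baseline are examples.

There is then $\delta_0\in(0,\kappa]$ such that

$$
(\theta,x),(\theta,x')\in E^{\delta_0},\ \ x\text{ and }x'\text{ differ in one agent only}\ \Longrightarrow\ |x-x'|\le\kappa. \tag{3}
$$

Otherwise, a convergent sequence of counterexamples with $\delta_0\to0$ would contradict interlocking.

Throughout the paper, the safe set $\mathcal C$ is independent of $\varepsilon$ and satisfies

$$
E^\delta\subseteq\mathcal C\subseteq E^{\delta_0}\quad\text{for some }\delta>0. \tag{4}
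$$

A protocol is *safe* if $(\theta(t),x(t))\in\mathcal C$ for all $t\ge0$, all admissible $\theta$ and $v$, and every seed. Randomness may therefore affect cost, but never safety. The *connected fraction* of a protocol is

$$
D=\sup_{\theta,v}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathbf 1\{\text{some agent is connected at }t\}\,dt,
$$

where $\theta$ and $v$ do not depend on the seed. Averaging over agents instead changes $D$ by a factor of at most $N$.

**Problem 1.** Determine, as $\varepsilon\to0$, the infimum $D^\star(\varepsilon)$ of $D$ over safe protocols. Compare it with the infima $D^{\rm tt}(\varepsilon)$ and $D^{\rm det}(\varepsilon)$ over safe time-triggered and safe deterministic protocols.

### B. The Lifting Number

**Definition 1.** The *lifting number* $k$ is the supremum of the integers $j$ for which some finite connected covering $\pi:\Theta'\to\Theta$ has the following property: $\pi\circ f$ lifts for every continuous map $f$ from a finite complex of dimension at most $j$ into $\Theta'$. If $k<\infty$ and some map $S^{k+1}\to\Theta$ does not lift, the obstruction is called *spherical*.

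By cellular approximation, the property says that a formation can be selected continuously on the $j$-skeleton of $\Theta'$. Connected fibers give $k\ge1$. Taking $f$ to be the identity shows that either $k<\dim\Theta$, or $k=\infty$ and $E$ has a section over a finite covering. If $\pi_1(\Theta)$ is finite, the universal cover $\widetilde\Theta$ attains $k$.

**Lemma 1.** Suppose that $\pi_1(\Theta)$ is finite, $k<\infty$, and $\widetilde\Theta$ is $k$-connected. Then the obstruction is spherical. The connectivity condition holds if $k=1$ or if $\widetilde\Theta$ is a homotopy sphere.

*Proof.* Up to homotopy equivalence, the $(k+1)$-skeleton of a $k$-connected complex is a wedge of $(k+1)$-spheres. Every map from a $(k+1)$-complex into $\widetilde\Theta$ factors through this wedge up to homotopy. If all the spheres lifted, their lifts could be made to agree at the wedge point, because the fiber is connected. The lifting number would then exceed $k$. The last claim follows from simple connectivity and from $k<\dim\Theta$. ∎

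## IV. Topology-Switching Protocol

Each agent moves a virtual point along the $k$-dimensional faces of a grid and reads its position from a table stored on those faces. The agents connect only when their measurements are close to a rounding boundary in at least $k$ coordinates.

We first reduce to the case in which $\Theta$ itself attains $k$. Let $\Theta'$ be a finite covering that attains $k$, and fix a lift of $o$. At each sampling time, an agent selects the lift of $\varrho(y_i)$ nearest to its previous selection. For a small sampling period and small $\varepsilon$, this estimates the lifted environment with error $O(\varepsilon)$.

Embed $\Theta'$ in a Euclidean space at a scale so small that this error is at most $\varepsilon$ and the lifted path is $1$-Lipschitz. Since the covering map is Lipschitz, the pulled-back safe set contains a tube around the pulled-back bundle. The construction below uses only these properties, so we may take $\Theta'=\Theta$.

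### A. Formation Table

For $\eta>0$, let $K$ be the union of those faces of the grid $\mathbb Z^d$ that have dimension at most $k$ and meet $\{z:\operatorname{dist}(\eta z,\Theta)\le4\eta\}$.

**Lemma 2.** For small $\eta$, there is a Lipschitz map $s=(s_1,\dots,s_N):K\to\mathbb R^n$ such that

$$
z\in K,\ \ \theta\in\Theta,\ \ |\eta z-\theta|\le4\eta,\ \ |x-s(z)|\le\delta/2\ \Longrightarrow\ (\theta,x)\in\mathcal C. \tag{5}
$$

*Proof.* For small $\eta$, the map $z\mapsto\varrho(\eta z)$ is defined on the finite complex $K$. It lifts by Definition 1, which gives a continuous map $s_0$ with $s_0(z)\in E_{\varrho(\eta z)}$. Let $s$ be a polynomial map within $\delta/2$ of $s_0$. Under the hypotheses of (5), we have $|x-s_0(z)|\le\delta$ and $|\varrho(\eta z)-\theta|\le C\eta\le\delta$. Hence $(\theta,x)\in E^\delta$. ∎

Fix $\eta$ and $s$, independently of $\varepsilon$. Let $\Lambda_s$ be a Lipschitz constant of $s$, and set

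$$
r=\max\{2,\,2\Lambda_s/\delta\}\,\varepsilon/\eta. \tag{6}
$$

We take $\varepsilon$ small enough that $r\le1/2$.

### B. Decentralized Triggering Rule

For $z\in\mathbb R$, let $a(z)=\operatorname{dist}(z,\mathbb Z+\frac12)$. Let $\psi(z)$ be the integer nearest to $z$ when $a(z)\ge r$, and interpolate linearly on the remaining intervals. Then $\psi$ is $1/(2r)$-Lipschitz and $|\psi(z)-z|\le1/2$. We apply $\psi$ to vectors coordinatewise.

The seed is a sequence of independent vectors $\xi_0,\xi_1,\dots$, uniform on $[0,1]^d$. At time $t_m=m\eta$, agent $i$ computes

$$z^i_m=y_i(t_m)/\eta+\xi_m.$$

Its *score* $b^i_m$ is the $k$th smallest of the $d$ numbers

$$
\min\{a(z^i_{m-1,l}),\,a(z^i_{m,l})\},\qquad l=1,\dots,d. \tag{7}
$$

If $k=\infty$, we set $b^i_m=\infty$. Initially $z^i_{-1}=o/\eta$. All agents take the same nearest lattice point as $\chi^i_{-1}$ and start at $x_i(0)=s_i(\chi^i_{-1})$.

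**Algorithm 1** (agent $i$ at time $t_m$).

1. If $b^i_m<3r$, be in connected mode on $[t_m,t_m+\tau]$. Be disconnected outside the union of these intervals.
2. If $i=1$ and $b^1_m<2r$, broadcast an *alarm* containing a lattice point nearest to $z^1_m$.
3. If an alarm is sent or received at $t_m$, let $\chi^i_m$ be that lattice point. Otherwise, let $\chi^i_m=\psi(z^i_m)$.
4. Divide $[t_m,t_{m+1}]$ into $d$ equal parts. In part $l$, move coordinate $l$ of the virtual point $\chi^i(t)$ linearly from $\chi^i_{m-1,l}$ to $\chi^i_{m,l}$.
5. Apply the input that keeps $x_i(t)=s_i(\chi^i(t))$.

The gap between the two thresholds ensures that everyone is listening whenever an alarm is sent.

### C. Non-Zeno Behavior, Safety, and Connection Time

**Lemma 3.** For every seed, every agent $i$, and every $t\ge0$,

$$
\chi^i(t)\in K,\qquad |\chi^i(t)-\theta(t)/\eta|\le4,\qquad |\chi^i(t)-\chi^1(t)|\le\frac{\varepsilon}{\eta r}.
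$$

*Proof.* Let $z_m$ and $b_m$ be the sample and score computed from the true $\theta$. The score is $1$-Lipschitz in the samples, so

$$|b^i_m-b_m|\le\varepsilon/\eta\le r/2. \tag{8}$$

If agent 1 sends an alarm, every score is below $3r$, and every agent receives it. If it does not, every score is at least $r$.

We have $|\chi^i_m-z_m|\le1/2+\varepsilon/\eta\le1$. For $t\in[t_m,t_{m+1}]$, both $z_{m-1}$ and $z_m$ lie within $3$ of $\theta(t)/\eta$. Each coordinate of $\chi^i(t)$ lies between its two endpoint values. This proves the second claim.

Let $I_m$ be the set of noninteger coordinates of $\chi^i_m$. After an alarm, $I_m$ is empty. Without an alarm, at most $k-1$ of the numbers (7) are below $r$, and their indices include $I_{m-1}\cup I_m$. Thus every $I_m$ has at most $k-1$ elements, and in both cases so does $I_{m-1}\cup I_m$. Only one coordinate moves at a time, so $\chi^i(t)$ has at most $k$ noninteger coordinates. With the second claim, this gives $\chi^i(t)\in K$. For $k=\infty$, the second claim alone suffices.

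Finally, either $\chi^i_m=\chi^1_m$, or both are values of $\psi$ at points within $2\varepsilon/\eta$ of each other. The third claim therefore holds at the endpoints, and the common interpolation preserves it. ∎

**Theorem 1.** For all small $\varepsilon$, Algorithm 1 is safe and non-Zeno, and its inputs are bounded independently of $\varepsilon$. If $k=\infty$, no agent ever connects. If $k<\infty$, then

$$D\le C\varepsilon^k.$$

The same bound holds almost surely for the long-run connected fraction, even if $\theta(t_m)$ depends on $\xi_0,\dots,\xi_{m-1}$.

*Proof.* By Lemma 3 and (6),

$$|x(t)-s(\chi^1(t))|\le\Lambda_s\varepsilon/(\eta r)\le\delta/2.$$

Safety follows from (5). Modes change only at times $m\eta$ or $m\eta+\tau$, which excludes Zeno behavior. Since $|\chi^i_m-\chi^i_{m-1}|\le4$, the inputs satisfy $|u_i|\le4d\Lambda_s/\eta$.

Let $k<\infty$. By (8), a connection is triggered at $t_m$ only if $b_m<4r$. Because $\xi_m$ is independent of $\theta(t_m)$ and of the past, the fractional parts of all coordinates of $z_0,z_1,\dots$ are independent and uniform. For $m\ge1$, each noise-free number (7) is below $4r$ with probability at most $16r$. Hence

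$$\Pr(b_m<4r)\le\binom dk(16r)^k.$$

Each trigger time adds at most $\tau$ to the connected time, so

$$D\le\frac\tau\eta\binom dk(16r)^k\le C\varepsilon^k.$$

The strong law of large numbers, applied separately to even and odd $m$, gives the almost sure bound. ∎

## V. Lower Bounds on Connection Time

We now fix an arbitrary safe protocol and assume $\varepsilon\le\kappa$. The protocol may be discontinuous. We first show that, while nobody connects, safety forces its output to be close to a Lipschitz function of the environment path.

### A. Silent Paths

A *history* consists of a seed and a noise-free execution up to a time $t_0$ with $\theta(t_0)=o$. Let $\mathcal P_T$ be the compact space of $1$-Lipschitz paths $\gamma:[0,T]\to\Theta$ with $\gamma(0)=o$.

Given a history, continue it without noise by setting $\theta(t_0+t)=\gamma(t)$. Write $x^\gamma(t)$ for the resulting state at time $t_0+t$. Call $\gamma$ *silent* if no agent is connected during $[t_0,t_0+T]$, and let $\mathcal S$ be the set of silent paths.

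Let $B\ge\kappa$ bound the diameter of $E^{\delta_0}$. Set

$$L=B/\varepsilon,\qquad F_0(\gamma)=L\,d_\infty(\gamma,\mathcal S).$$

**Lemma 4.** If $\mathcal S\ne\varnothing$, there is a continuous map $F:\mathcal P_T\times[0,T]\to\mathbb R^n$, $L$-Lipschitz in $\gamma$, such that $F_0(\gamma)\le\kappa$ implies

$$
(\gamma(t),F(\gamma,t))\in E^{4\kappa}\ \text{ for all }t,\qquad |F(\gamma,0)-x(t_0)|\le3\kappa. \tag{9}
$$

*Proof.* Let $\gamma,\gamma'\in\mathcal S$ satisfy $d_\infty(\gamma,\gamma')\le\varepsilon$, and fix $i$. Consider the execution in which the true path is $\gamma$, agent $i$ measures $\gamma'$, and the others measure $\gamma$. This noise is admissible. By locality, agent $i$ follows $x_i^{\gamma'}$ and each other agent $j$ follows $x_j^\gamma$. This execution and the noise-free one are both safe. Applying (3) for each $i$ gives

$$
|x^\gamma(t)-x^{\gamma'}(t)|\le\kappa\quad\text{for all }t. \tag{10}
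$$

Choose a finite $(\kappa/L)$-net $\mathcal S_0\subseteq\mathcal S$. For $l=1,\dots,n$, define

$$F_l(\gamma,t)=\min_{\gamma'\in\mathcal S_0}\big\{[x^{\gamma'}(t)]_l+L\,d_\infty(\gamma,\gamma')\big\}.$$

This map is continuous, and it is $L$-Lipschitz in $\gamma$. For $\gamma'\in\mathcal S_0$ we have $|F(\gamma',t)-x^{\gamma'}(t)|\le\kappa$. Indeed, (10) controls the terms within distance $\varepsilon$ of $\gamma'$, and every other term carries a penalty of at least $B$.

If $F_0(\gamma)\le\kappa$, some $\gamma'\in\mathcal S_0$ lies within $2\kappa/L\le2\kappa$ of $\gamma$. Then $|F(\gamma,t)-x^{\gamma'}(t)|\le3\kappa$. Since $(\gamma'(t),x^{\gamma'}(t))\in E^\kappa$ and $x^{\gamma'}(0)=x(t_0)$, (9) follows. ∎

On the paths with $F_0\le\kappa$, we thus obtain a continuous lift

$$
H(\gamma,t)=R\big(\gamma(t),F(\gamma,t)\big)\in E_{\gamma(t)}. \tag{11}
$$

The map $H(\cdot,0)$ is null-homotopic in $E_o$. By (9), it factors through a convex ball on which $R(o,\cdot)$ is defined.

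**Lemma 5.** Let $T\ge2\tau$. Suppose a probability law $\nu$ on $\mathcal P_T$ satisfies $\nu(\mathcal S)\le1-q$ for every history. Then $D\ge q\tau/(2T)$.

*Proof.* Set $v=0$. Let the environment run independent paths with law $\nu$, each followed by its reversal. Given the seed and the earlier paths, each forward window meets a connection with probability at least $q$. In that case, the window enlarged by $\tau$ on each side contains connected time at least $\tau$. The enlarged windows have disjoint interiors.

The expected connected fraction is therefore asymptotically at least $q\tau/(2T)$. By the reverse Fatou lemma, the supremum over fixed environment paths is at least as large. ∎

The hypothesis is trivial for histories with $\mathcal S=\varnothing$, so we assume $\mathcal S\neq\varnothing$ below.

### B. The Optimal Order for Spherical Obstructions

For $w\in([0,1]^j)^M$, the *$m$th slice through $w$* is obtained by varying the block $w_m\in[0,1]^j$ and fixing the others.

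**Lemma 6.** Let $\phi:([0,1]^j)^M\to\mathbb R$ be $\Lambda$-Lipschitz, where $\Lambda\ge1$, and let $w$ be uniform. Then

$$\sum_{m=1}^M\Pr\big(\phi\text{ has oscillation at least }1\text{ on the }m\text{th slice through }w\big)\le\tfrac12(4\Lambda)^j.$$

Appendix A contains the proof. The right side does not depend on $M$.

**Theorem 2.** If some map $S^{j+1}\to\Theta$ with $j\ge1$ does not lift, then $D^\star(\varepsilon)\ge c\varepsilon^j$ for all small $\varepsilon$. In particular, if the obstruction is spherical, then

$$D^\star(\varepsilon)\asymp\varepsilon^k.$$

*Proof.* Deform the given map so that it is smooth and equals $o$ near both poles. Its meridians, traversed slowly enough, are $1$-Lipschitz loops $\sigma_y$, $y\in S^j$, with a common duration $\ell$. Fix a Lipschitz surjection $y:[0,1]^j\to S^j$. Set $T=M\ell$ and

$$\gamma_w=\sigma_{y(w_1)}\cdots\sigma_{y(w_M)}.$$

The map $w\mapsto\gamma_w$ has a Lipschitz constant $\Lambda_\sigma\ge1$ independent of $M$. Hence

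$$\Phi(w)=\kappa^{-1}\big(F_0(\gamma_w),\,F(\gamma_w,T)\big)\in\mathbb R^{n+1}$$

is $\Lambda$-Lipschitz with $\Lambda=\Lambda_\sigma L/\kappa=C/\varepsilon$.

We claim that if $\gamma_w$ is silent, then on *every* slice through $w$ some coordinate of $\Phi$ has oscillation at least $1$.

Suppose this fails on the $m$th slice. Its paths have the form $\Gamma_y=\alpha\,\sigma_y\,\beta$, $y\in S^j$, where $\alpha$ and $\beta$ are fixed loops. Since $F_0(\gamma_w)=0$, all of them satisfy $F_0\le\kappa$. Thus (11) lifts the family $\Gamma_y$ continuously.

The initial map $y\mapsto H(\Gamma_y,0)$ is null-homotopic in $E_o$. So is the final map, because $F(\Gamma_y,T)$ stays in the ball of radius $\kappa$ around $F(\gamma_w,T)$, and $R(o,\cdot)$ is defined on that ball. Attach these two null-homotopies to the ends of $S^j\times[0,T]$. This gives a map $S^{j+1}\to E$. Shrinking the parts that do not depend on $y$ deforms its projection to the original map $S^{j+1}\to\Theta$. The original map therefore lifts, a contradiction.

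The claim and Lemma 6, applied to each coordinate of $\Phi$, give

$$M\Pr(\gamma_w\in\mathcal S)\le\tfrac12(n+1)(4\Lambda)^j.$$

Take $M=\lceil(n+1)(4\Lambda)^j\rceil$. Lemma 5 applies with $q=1/2$ and $T\le C\varepsilon^{-j}$, which proves the lower bound. When $j=k$, Theorem 1 gives the matching upper bound. ∎

The costly executions in this proof contain no noise. The connections are forced because the protocol must tolerate noise that could have occurred.

### C. When Permanent Disconnection Is Possible

A bundle can lack a section even though every sphere lifts. To handle this case, we show that a protocol that connects rarely can be made to forget the route by which the environment reached its current value. Its output then defines a section.

We need the following standard contraction estimate, proved in Appendix B.

**Lemma 7.** Let $X$ be a closed simply connected Riemannian manifold with a base point. For each $V$ there is $V'$ with the following property. Every $V$-Lipschitz based loop $\alpha$ of integer duration belongs to a family $\alpha^s$, $s\in[0,1]$, of based loops of the same duration, such that $\alpha^0$ is constant, $\alpha^1=\alpha$, and $\alpha^s(t)$ is $V'$-Lipschitz in each of $s$ and $t$. The family can be chosen measurably in $\alpha$.

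**Theorem 3.** Suppose that $\pi_1(\Theta)$ is finite.

1. If $E$ has a section over $\widetilde\Theta$, then for all small $\varepsilon$ some safe protocol never connects.
2. Otherwise, $k<\infty$ and there is $k'<\infty$ such that $c\varepsilon^{k'}\le D^\star(\varepsilon)\le C\varepsilon^k$ for all small $\varepsilon$.

*Proof.* Theorem 1 gives everything except the lower bound. We work in the compact manifold $\widetilde\Theta$, with the Riemannian metric lifted from $\Theta$ and a base point $\tilde o$ over $o$.

*Step 1: Excursions.* Cover $\widetilde\Theta$ by balls $B(c_j,\rho)$, $j=1,\dots,J$, so small that the closed balls $U_j$ of radius $2\rho$ about $c_j$ are strongly convex. For $\theta\in U_j$, choose a path $\beta_j(\theta)$ of duration $1$ from $\tilde o$ to $\theta$, jointly Lipschitz in $\theta$ and time. Let $\lambda_j:\widetilde\Theta\to[0,1]$ be Lipschitz, equal to $1$ on $B(c_j,\rho)$, and zero outside $U_j$.

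Given a based loop $\mu$ of integer duration $\ell$, define a loop $e_j(\theta,\mu)$ at $\theta$ of duration $\ell+2$ as follows.

- If $\lambda_j(\theta)\ge1/2$, it is $\bar\beta_j(\theta)\,\mu^{2\lambda_j(\theta)-1}\,\beta_j(\theta)$, with the superscript as in Lemma 7.
- If $\lambda_j(\theta)\le1/2$, it goes back along the fraction $2\lambda_j(\theta)$ of $\beta_j(\theta)$, waits for time $\ell$, and returns. Outside $U_j$ it is constant.

The two definitions agree when $\lambda_j=1/2$. The Lipschitz constants of $e_j$ in $\theta$ and time are bounded in terms of the speed of $\mu$, independently of $\ell$.

*Step 2: Random nested paths.* Take $O(\zeta^{-\dim\Theta})$ *net points* whose open $\zeta$-balls cover $\widetilde\Theta$, where $\zeta<\rho/2$ is chosen below. Let $Z$ be the set of pairs $(\theta,b)$ with $\theta$ a net point in $U_b$, and let $Q$ be its size. Let $Z_j$ be the nonempty subset with $\theta\in B(c_j,\rho)$.

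Fix an integer $M$. For $\theta\in U_b$, define paths from $\tilde o$ to $\theta$ by

$$
P_0(\theta,b)=\beta_b(\theta),\qquad P_j(\theta,b)=W_j\,P_{j-1}(\theta,b)\,e_j(\theta,\mu_j). \tag{12}
$$

The random based loops $W_j$ and $\mu_j$ are defined recursively. Let $\nu_j$ be the law of

$$g_j(\theta,b)=P_{j-1}(\theta,b)\,\bar\beta_j(\theta)$$

when $(\theta,b)$ is uniform on $Z_j$. Independently draw loops $\alpha_1,\dots,\alpha_M$ from $\nu_j$, uniform numbers $s_1,\dots,s_M\in[0,1]$, and a uniform index $m\le M$. Set

$$W_j=\alpha_1^{s_1}\cdots\alpha_{m-1}^{s_{m-1}},\qquad \mu_j=\alpha_{m+1}^{s_{m+1}}\cdots\alpha_M^{s_M}.$$

Only the law $\nu_j$ is used here, so the pairs $(W_j,\mu_j)$ can be taken independent across $j$.

The duration of $P_j$ is deterministic: $T_0=1$ and $T_j=M(T_{j-1}+1)+1$. Induction with Lemma 7 gives a constant $V\ge1$, independent of $M$ and $\zeta$, that bounds all the Lipschitz constants in time, in $s$, and in $\theta$. We may therefore set $\zeta=\kappa/(2LV)$.

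We identify a $V$-Lipschitz path of duration $T_J$ starting at $\tilde o$ with its projection to $\Theta$, slowed by the factor $V$. This is an element of $\mathcal P_T$ with $T=VT_J$. The identification does not increase $d_\infty$.

*Step 3: Forgetting the index $b$.* Let $\phi$ be a real $L$-Lipschitz function of loops. For fixed $\alpha_1,\dots,\alpha_M$, the function

$$s\mapsto\phi(\alpha_1^{s_1}\cdots\alpha_M^{s_M})$$

is $LV$-Lipschitz in the maximum norm. The absolute values of its partial derivatives thus sum to at most $LV$ almost everywhere. Integrating over $s$ and averaging over $m$ gives

$$
\mathbb E\,\big|\phi(W_j\,\alpha\,\mu_j)-\phi(W_j\,\alpha^0\,\mu_j)\big|\le LV/M, \tag{13}
$$

where $\alpha$ has law $\nu_j$ and is independent of $(W_j,\mu_j)$. Here $\alpha^0$ is the constant loop of duration $T_{j-1}+1$.

Fix a net point $\theta$ and choose $j$ with $\theta\in B(c_j,\rho)$. Since $\lambda_j(\theta)=1$, (12) gives

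$$P_J(\theta,b)=W_J\cdots W_{j+1}\,\big[W_j\,g_j(\theta,b)\,\mu_j\big]\,\beta_j(\theta)\,e_{j+1}(\theta,\mu_{j+1})\cdots e_J(\theta,\mu_J).$$

Condition on the levels above $j$. Let $\phi$ be a coordinate of $F(\cdot,T)$, viewed as a function of the bracketed loop. This function does not depend on $b$.

The loop $g_j(\theta,b)$ is independent of the levels $j$ and above, and its law is at most $Q\nu_j$. Hence (13) holds with $g_j(\theta,b)$ in place of $\alpha$ and with right side $QLV/M$. Write $f(\theta,b)=F(P_J(\theta,b),T)$. Comparing both $b$ and $b'$ with the constant loop gives

$$\mathbb E\,|f(\theta,b)-f(\theta,b')|\le2nQLV/M.$$

There are at most $JQ$ triples $(\theta,b,b')$. Take $M=\lceil4nJQ^2LV/\kappa\rceil$. By Markov's inequality, with probability at least $1/2$,

$$
|f(\theta,b)-f(\theta,b')|\le\kappa\quad\text{for all }(\theta,b),(\theta,b')\in Z. \tag{14}
$$

*Step 4: Silence would give a section.* Suppose that (14) holds and that all $Q$ paths $P_J(\theta,b)$ are silent. At each net point, choose one admissible $b$ and write $f(\theta)=f(\theta,b)$.

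Two net points $\theta,\theta'$ within distance $2\zeta$ lie in a common $U_b$. There $|f(\theta,b)-f(\theta',b)|\le2\zeta LV=\kappa$. By (14), $|f(\theta)-f(\theta')|\le3\kappa$.

Average the values $f(\theta)$ with a partition of unity subordinate to the $\zeta$-balls. By (9), the graph of the resulting continuous map, projected to $\Theta\times\mathbb R^n$, lies in $E^{7\kappa}$. Applying $R$ gives a section over $\widetilde\Theta$, contrary to assumption.

Thus, with probability at least $1/2$, one of the $Q$ paths is not silent. Draw $(\theta,b)$ uniformly from $Z$ and apply Lemma 5 with $q=1/(2Q)$. Since $Q\le C\varepsilon^{-\dim\Theta}$ and $T\le CM^J$, the lower bound holds with $k'=\dim\Theta+J(2\dim\Theta+1)$. ∎

### D. The Advantage of Randomized Event Triggering

**Theorem 4.**

1. For every system satisfying (4) and all small $\varepsilon$, some safe deterministic time-triggered protocol has $D\le C/\log(1/\varepsilon)$.
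2. There is an interlocked two-agent formation bundle over a closed three-manifold such that, for every safe set satisfying (4),

$$D^\star(\varepsilon)\asymp\varepsilon,\qquad D^{\rm tt}(\varepsilon)\asymp D^{\rm det}(\varepsilon)\asymp\frac1{\log(1/\varepsilon)}.$$

*Proof of 1.* Use a small sampling period $\eta$ and a common $X^i_{-1}\in E_o$. Agent $i$ computes

$$\hat\theta^i_m=\varrho(y_i(t_m)),\qquad X^i_m=R(\hat\theta^i_m,X^i_{m-1}).$$

Successive estimates differ by at most $C(\eta+\varepsilon)$. The recursion is therefore well defined, and its steps have size at most $C(\eta+\varepsilon)$. On $[t_m,t_{m+1}]$, the agent moves linearly from its block of $X^i_{m-1}$ to its block of $X^i_m$.

Let $\Lambda_R\ge2$ be a Lipschitz constant of $R$. The disagreement $\Delta_m=\max_i|X^i_m-X^1_m|$ satisfies

$$\Delta_m\le\Lambda_R\max\{\Delta_{m-1},C\varepsilon\}.$$

Every $\lfloor\log(1/\varepsilon)/(2\log\Lambda_R)\rfloor$ samples, let all agents connect and adopt $(\hat\theta^1_m,X^1_m)$. Then $\Delta_m\le C\sqrt\varepsilon$ for all $m$, so $(\theta(t),x(t))$ stays within $C(\eta+\sqrt\varepsilon)\le\delta$ of $E$.

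*Proof of 2.* We build two bundles over $S^1\times S^2$ whose fiber is the two-torus. The first is pulled back from the mapping torus of

$$A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$$

over $S^1$. The second is pulled back from the product of the Hopf bundle over $S^2$ with a trivial circle bundle.

Remove a small ball from each base and glue using trivializations. This gives a smooth torus bundle $\hat p:\hat E\to\Theta$ over $\Theta=(S^1\times S^2)\#(S^1\times S^2)$. Choose a Euclidean embedding $\iota$ of $\hat E$ and a fixed offset $x_0$. Then

$$E=\{(\hat p(e),\,\iota(e),\,\iota(e)+x_0):e\in\hat E\}$$

is interlocked. A sphere $\{\mathrm{pt}\}\times S^2$ in the second summand does not lift. Hence $k=1$, and Theorem 2 gives $D^\star\asymp\varepsilon$.

Represent this sphere by loops $\sigma_y$, $y\in S^1$, as in Theorem 2. Let $\omega$ be a $1$-Lipschitz loop at $o$ that goes once around the circle in the first summand. Let $\Gamma_y$ be $\sigma_y$ followed by $M$ copies of $\omega$, and let $T$ be its duration.

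Suppose that every $\Gamma_y$ is silent for some history. The lift (11) starts with a null-homotopic loop in $E_o$. After the sphere has been traversed, this loop has class

$$e=\pm\partial[\sigma]\in\pi_1(E_o)\cong\mathbb Z^2,$$

where $\partial$ is the boundary map of the bundle. The class $e$ is fixed, and it is nonzero because the sphere does not lift.

Each copy of $\omega$ applies the monodromy, whose eigenvalues are $\lambda^{\pm1}$ with $\lambda=(3+\sqrt5)/2$. These are irrational, so $e$ is not on the contracting eigenline. The final loop $y\mapsto H(\Gamma_y,T)$ therefore has a class of norm at least $c\lambda^M$.

By Lemma 4 and (2), the same loop has length at most $C/\varepsilon$. Integrating a basis of closed one-forms on $E_o$ shows that its class has norm at most $C/\varepsilon$. These bounds conflict for $M=\lceil C'\log(1/\varepsilon)\rceil$ with $C'$ large. For this $M$, every history has a nonsilent $\Gamma_y$.

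Use the windows of Lemma 5. Against a deterministic protocol, choose a nonsilent path in each window. For a time-triggered protocol, silence does not depend on the path, so every window meets a connection for every seed. In both cases,

$$D\ge\tau/(2T)\ge c/\log(1/\varepsilon).$$

Part 1 gives the matching upper bound. ∎

In this example, neither measurement-based triggering nor shared randomness improves on a periodic schedule by more than a constant factor when used alone. Together they raise the mean time between connections from order $\log(1/\varepsilon)$ to order $1/\varepsilon$.

## VI. Case Study

### A. Pointing a Two-Agent Baseline

Two agents in $\mathbb R^d$, $d\ge3$, must hold a centered baseline perpendicular to a target direction $\theta\in S^{d-1}$. For a small fixed tolerance $c_0>0$, let $\mathcal C=\{h\ge0\}$, where

$$
h(\theta,x)=c_0^2-\big(\|x_1\|_2^2-\|\theta\|_2^2\big)^2-\|x_1+x_2\|_2^2-(\theta^\top x_1)^2. \tag{15}
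$$

The set $E=\{h=c_0^2\}$ is a copy of the unit tangent bundle of $S^{d-1}$. It is interlocked, since $x_2=-x_1$, and (4) holds for small $c_0$.

A unit tangent field exists exactly when $d$ is even. For odd $d$, the sphere is $(d-2)$-connected and its identity map does not lift. Thus $k=d-2$ and the obstruction is spherical. For small $\varepsilon$, Theorems 1 and 2 give

$$
D^\star(\varepsilon)=0\quad(d\text{ even}),\qquad D^\star(\varepsilon)\asymp\varepsilon^{d-2}\quad(d\text{ odd}). \tag{16}
$$

In three dimensions, the required connection time is proportional to the sensing error, up to constants.

### B. A Linear Realization

The same law holds for a linear time-invariant plant. Let $\theta$ range over $\mathbb R^d$, start on the unit sphere, and obey

$$
\dot\theta=-\theta+w,\qquad \|w\|_2\le\bar w=1+\sqrt d. \tag{17}
$$

Keep the agents (1) and the polynomial constraint (15), now on $\mathbb R^{3d}$.

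**Proposition 1.** For small fixed $c_0$ and all small $\varepsilon$, (16) holds for this linear system.

*Proof.* Every $1$-Lipschitz path on the unit sphere solves (17) for an admissible $w$. The lower bound therefore carries over.

For the upper bound, $\theta$ stays in the Euclidean ball of radius $\bar w$ and has speed at most $2\bar w$. Use the sampling period $\eta/(2\bar w)$, and define $K$ with this ball in place of $\Theta$. The proof of Theorem 1 then needs only a table satisfying (5).

For even $d$, take $k=\infty$ and a unit tangent field $f$ on the sphere. For odd $d$, take $k=d-2$. The radial image of $K\setminus\{0\}$ then misses a point of the sphere, and we take a unit tangent field $f$ on the complement of that point. In both cases, define

$$s_0(z)=\|\eta z\|_2\,\big(f(z/\|z\|_2),\,-f(z/\|z\|_2)\big),\qquad s_0(0)=0.$$

This map is continuous on $K$, and $h(\eta z,s_0(z))=c_0^2$. Since $h$ is uniformly continuous on bounded sets, the argument of Lemma 2 gives (5) for some $\delta>0$ and small $\eta$. ∎

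In this system, the environment is stable and each agent measures and controls its own state. Stabilization needs no network. The need to connect comes entirely from the shape of the safe set.

## VII. Conclusion and Future Work

This paper showed that the topology of a safety constraint can force agents to connect even when each has accurate measurements of the environment. For thin safe sets around interlocked formation bundles, a randomized event-triggered protocol guaranteed safety with connected fraction $O(\varepsilon^k)$. No protocol improved this order when the obstruction was spherical. For finite fundamental group, permanent disconnection was equivalent to the existence of a section over the universal cover. An example separated randomized event triggering exponentially from all time-triggered and all deterministic protocols.

Three questions remain open:

1. For nonspherical obstructions, the exponents in Theorem 3 do not match.
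2. For infinite fundamental groups, we have not characterized permanent disconnection.
3. The optimal order for deterministic protocols is not determined in general.

## Appendix A: Proof of Lemma 6

The dual of the maximum norm is the $\ell_1$ norm. Hence

$$\sum_{m=1}^M\|\nabla_m\phi\|_1\le\Lambda$$

almost everywhere, where $\nabla_m$ is the gradient in block $m$.

Let $g:[0,1]^j\to\mathbb R$ be the restriction of $\phi$ to a slice, and suppose $g(y)-g(y')\ge1$. Choose axis-parallel cubes $G\ni y$ and $G+u\ni y'$ in $[0,1]^j$ with side $b=1/(4\Lambda)$. Then $g(z)-g(z+u)\ge1/2$ for all $z\in G$. It follows that

$$\frac{b^j}2\le\int_G\int_0^1|u|\,\|\nabla g(z+su)\|_1\,ds\,dz\le b\int_{[0,1]^j}\|\nabla g\|_1.$$

The last inequality holds because a given point belongs to $G+su$ for a set of $s$ of length at most $b/|u|$.

Each slice with oscillation at least $1$ thus has gradient integral at least $b^{j-1}/2$. Integrate over the other blocks and sum over $m$. The sum of the probabilities is at most $2\Lambda b^{1-j}=\frac12(4\Lambda)^j$. ∎

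## Appendix B: Proof of Lemma 7

Let $\alpha$ have duration $\ell$. For each integer $m\in[0,\ell]$, let $s\mapsto\alpha^s(m)$ be a minimizing geodesic from the base point to $\alpha(m)$. Together with $\alpha^0$ and $\alpha^1$, this defines the map on the boundary of each square $[0,1]\times[m,m+1]$. These boundary maps have a Lipschitz constant $V_1$ depending only on $V$ and $X$.

By the Arzelà–Ascoli theorem, the $V_1$-Lipschitz maps from the boundary of a square to $X$ form a compact set. Choose finitely many of them so that every such map is within half the injectivity radius of a chosen one. Since $X$ is simply connected, each chosen map has a Lipschitz extension to the square.

Fill each square in two parts. On a collar, interpolate along short geodesics from its boundary map to the first sufficiently close chosen map. Inside the collar, use a rescaled copy of that map's extension. The resulting Lipschitz constant depends only on $V$ and $X$, and not on $\ell$. A Borel choice of minimizing geodesics makes the construction measurable. ∎
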